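\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\ceiling}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\Oh}{\mathcal{O}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\emph{Proof:}}{$\Box$\medskip}

\begin{document}

\title{The second-order cost of merging arrays of similar size in parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much must be paid, beyond a fair share of the
sequential work, for merging two ordered arrays in parallel. Let the
arrays have $m$ and $n$ elements with $m\leq n\leq 3m/2$, and let
$N=m+n$. In the deterministic parallel comparison model with $p\leq N$
processing elements, the optimal worst-case number of rounds is
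\[
\frac{N}{p}+\frac{\ceiling{p/2}-1}{p}\log_2\frac{N}{p}\pm\Oh(\log\log N).
\]
The main contribution is the lower bound. It shows that the logarithmic
cost of partitioning the input cannot be recovered during the merge,
even if synchronization and communication are free. Two processing
elements can merge without overhead, but for $3\leq p\leq N$ the excess
over $N/p$ is $\Theta(\log(N/p)+\log\log N)$. Without synchronization it
is $\Theta(\log N)$, so that the additive term of merging by co-ranking
has optimal order. For the same array sizes, the optimal number of
comparisons for merging in $T$ rounds is
$N+(1+o(1))\frac{N}{2T}\log_2 T$, provided that $T=o(N)$ and
$T/\log\log N\to\infty$.
\end{abstract}

\section{Introduction}

We study the parallel merging of two ordered arrays $A$ and $B$ with $m$
and $n$ elements. Throughout, $m\leq n\leq 3m/2$ and $N=m+n$. For such
sizes the sequential problem is completely understood. The usual merge
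makes $N-1$ comparisons in the worst case, and no algorithm makes fewer.
This was shown by Graham and Karp for $m=n$ (see~\cite{Knuth}), and by
Stockmeyer and Yao~\cite{SY}, among others, for the whole range. We ask
how closely $p\leq N$ processing elements can approach their fair share
$K=N/p$ of this work. We use Valiant's parallel comparison
model~\cite{Valiant}. In each round an algorithm makes up to $p$
comparisons, chosen with knowledge of all earlier outcomes, and all other
computation is free. Algorithms are deterministic, bounds are for the
worst case, and logarithms are binary. The optimal number of rounds is
denoted by $T_p(m,n)$.

Parallel merge algorithms typically first search for points at which the
problem can be cut, and then merge the parts
sequentially~\cite{AS,Gavril,Kruskal,MergePath,Valiant}. From the work of
Valiant and Kruskal, $K+\Oh(\log K+\log\log N)$ rounds suffice. Siebert
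and Tr\"aff~\cite{ST} cut the output at prescribed ranks by a binary
search called \emph{co-ranking}. Their merge is stable, needs no
synchronization, and makes $K+\Oh(\log N)$ comparisons per processing
element. They point out that this additive term is all that separates
the parallel from the sequential operation count. The known lower bounds
do not tell whether it is needed. The sequential bound gives
$T_p\geq(N-1)/p$, and $\Omega(\log\log N)$ rounds are needed even for
$p=N$~\cite{BH,HH}. These bounds combine only as a maximum, and they leave
room for a parallel merge with no overhead at all unless $p$ is almost
linear in $N$.

In this paper, we show that the additive term is necessary, and we find
its coefficient:
\[
T_p(m,n)=K+\frac{\ceiling{p/2}-1}{p}\log K\pm\Oh(\log\log N).
\]
For $p=1,2,3,4,5,\ldots$ the coefficient is
$0,0,\frac13,\frac14,\frac25,\ldots$, with limit $\frac12$. The formula
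has a simple reading. Each cut costs about $\log K$ comparisons and
serves two processing elements, one merging forwards and one backwards.
The two ends of the arrays serve two more for free. We also show that
the $\log\log N$ term is additive, so that
$T_p-K=\Theta(\log K+\log\log N)$ for all $3\leq p\leq N$
(Proposition~\ref{prop:time}). For synchronization-free algorithms the
corresponding excess is $\Theta(\log N)$, which the algorithm
of~\cite{ST} attains (Proposition~\ref{prop:free}). The same method
gives the trade-off between rounds and total comparisons stated in the
abstract (Proposition~\ref{prop:work}).

The difficulty is that a comparison made while searching also gives
information about the merge. It is not enough that searching and merging
are each expensive. The adversary must make the searches useless and
still collect the full sequential cost. Since the term in question can be
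as small as $\log N$, it cannot afford to lose even a tiny fixed fraction
of that cost. It must also rule out that a merge in progress is sped up
by looking ahead at no extra cost.

Several of our ingredients are known. Co-ranking goes back to Akl and
Santoro~\cite{AS}, the view of a merge as a lattice path is classical and
is the basis of~\cite{MergePath}, and merging from both ends is folklore.
Adversaries that respect constraints at the ends of a subproblem are due
to Knuth~\cite{Knuth}. We use an inequality of Li, Sun and
Zhang~\cite{LSZ} about these adversaries to reach the size ratio $3/2$;
it is not needed for $n\leq 1.05m$. Lemma~\ref{lem:loglog} adapts the
argument of Borodin and Hopcroft~\cite{BH}. The new part is the adversary
of Section~\ref{sec:adversary}. We know of no earlier lower bound that
separates $T_p$ from $\ceiling{(N-1)/p}$ for a fixed $p$ and large $N$.

\section{Co-ranks and paths}

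Arrays are indexed from $0$. If the first $t$ output elements consist of
$j$ elements of $A$ and $k$ elements of $B$, then $j$ and $k$ are the
\emph{co-ranks} of $t$, and we call $h(t)=j-k$ the \emph{height} in
\emph{column} $t$. The heights form a \emph{path} from $(0,0)$ to
$(N,m-n)$ with steps $\pm1$, and every such path belongs to some input
with distinct keys. The average slope $\alpha=(m-n)/N$ satisfies
$|\alpha|\leq 1/5$. A \emph{point} is a pair $(t,y)$ of integers of equal
parity. The distance of a point or query from a function is always
measured vertically.

Element $A[j]$ precedes $B[k]$ if and only if $h(j+k+1)>j-k$. A
comparison is therefore a \emph{query} $(t,x)$, with $t+x$ odd, that asks
whether the path passes \emph{above} or \emph{below} \emph{level} $x$ in
column $t$. For lower bounds we disregard repeated queries and
comparisons within one array.

If $h(t-1)=h(t+1)=x$, the path \emph{turns} in column $t$, and the query
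$(t,x)$ is a \emph{corner} of the path. The other columns $0<t<N$ are
\emph{straight}. A correct algorithm asks every corner, since reflecting
$h(t)$ about $x$ changes the answer to no other query. To count
comparisons we assign queries to columns, no query being used twice. A
column is \emph{paid for} if it is assigned a query that the algorithm
has asked or will have to ask. Thus a path that oscillates between two
heights pays for all its columns by corners.

To gain height the path needs straight columns, and we have to pay for
these as well. An \emph{$(L,R)$-ramp} is an adversary for the merging
problem with paths from $(0,0)$ to $(L,R)$ that forces $L-1$ queries,
although its answers are consistent with a path whose first and last
steps go up. The algorithm is not promised this restriction. A ramp, or
its mirror image, can be placed between two fixed points of a longer
path, where it answers the queries among its own $L$ elements. No other
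answer depends on the order of these elements, so the ramp pays for its
$L-1$ inner columns.

\begin{lemma}
\label{lem:ramp}
There is a $(32,2)$-ramp and a $(192,40)$-ramp.
\end{lemma}

\begin{proof}
The first ramp maintains even columns $u<v$, initially $0$ and $32$. The
path oscillates between $0$ and $1$ up to column $u$, and between $2$ and
$1$ from column $v$ on. Queries in these parts are answered accordingly.
The algorithm must eventually ask a query $(t,x)$ with $u<t<v$.

If $x\neq1$, we join the two oscillations by one straight column, namely
$u+1$ if $x\leq0$ and $v-1$ if $x\geq2$. The query is not one of the $30$
corners of this path, which gives $31$ queries.

If $x=1$, we may assume $t\leq(u+v)/2$ by the symmetry
$(t,h)\mapsto(32-t,2-h)$, and we answer ``below''. If $u=0$ we set $u=t$
and continue. This, and its symmetric counterpart, can each happen once,
so always $v-u\geq8$. If $u>0$, then $(u,1)$ was asked before, and
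$v-t\geq4$. For $c\in\{t,v-2\}$ consider the path that oscillates between
$0$ and $-1$ from column $u$ to column $c$, climbs to $2$, and then
oscillates between $2$ and $1$. It has three straight columns $u,c,c+1$,
and neither $(u,1)$ nor $(t,1)$ is a corner. The two paths differ only
strictly between $t$ and $v$. There the corners of the first have level
at least $1$, and those of the second level at most $0$. We wait for the
first query in these columns, and choose a path of which it is not a
corner. This gives $28+3$ queries.

For the second ramp let $M'(a,b)$ be Knuth's function
${/}M{\backslash}(a,b)$ \cite[Section 5.3.2]{Knuth}. It is the number of
comparisons guaranteed by his adversary for lists of $a$ and $b$ elements
when the answers must be consistent with the second list containing both
the smallest and the largest element. We have $M'(1,2)=2$. Li, Sun and
Zhang~\cite[Theorem 4(d)]{LSZ} prove that
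$M'(a+25,b+38)\geq M'(a,b)+63$ for all $a,b\geq1$. Hence
$M'(76,116)\geq191$, and we let the second list supply the up steps.
\end{proof}

We use $(L,R)=(192,40)$ and put $\sigma=(R-1)/(L+1)=39/193$ and
$\delta=(\sigma-1/5)/2>0$. For $n\leq1.05m$, where $|\alpha|\leq1/41$,
all proofs also work with the first ramp, $\sigma=1/33$ and
$\delta=(\sigma-1/41)/2$.

Let $g$ be a real function with $|g(t+1)-g(t)|\leq\sigma$. A \emph{plan}
along $g$ starts at a point within distance $1$ of $g$, in a prescribed
direction, and consists of pieces that alternately go up and down. An
upward piece is a ramp if it starts below $g$, and otherwise a single
step. A downward piece is a mirrored ramp if it starts above $g$, and
otherwise a single step. The path turns at each \emph{joint} between two
pieces. Every inner column of a plan is therefore paid for, by a corner
or by a ramp. Plans can equally be laid from right to left.

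\begin{lemma}
\label{lem:plan}
Let $\mu=50L$. The path of a plan along $g$, its corners, and all queries
among the elements of any one of its ramps lie within distance $\mu$ of
$g$. If two points within distance $1$ of $g$ can be joined by a path,
then the adversary can join them so that all but $\mu$ of the columns
between them are paid for, with the path and the paying queries within
distance $\mu$ of $g$.
\end{lemma}

\begin{proof}
Group the pieces into consecutive pairs. Within a pair, $h-g$ changes by
at most $4L$. If $h-g<-4L$ at the start of a pair, the pair consists of
an upward ramp and a single down step. It rises by $R-1$ over $L+1$
columns, so $h-g$ does not decrease. The case $h-g>4L$ is symmetric. By
induction $|h-g|\leq8L$ at the start of each pair, and the first claim
holds with distance $12L+1$.

To join two points, lay a plan from the first and stop at the last joint
that is at least $20L$ columns from the second. There remain $d$ columns,
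$20L\leq d<21L$, and a height difference of at most
$12L+1+\sigma d\leq d$. Any connecting path will do, as it stays within
distance $1+2d\leq\mu$ of $g$. If there is no such joint, the points are
fewer than $21L$ columns apart, and we connect them directly.
\end{proof}

\section{An adversary}
\label{sec:adversary}

The adversary has an integer parameter $\ell$ with
$\ell_0\leq\ell\leq N/5$, where $\ell_0$ is a sufficiently large
constant. It keeps the path within a constant distance $\rho$ of a hidden
function $f$. The algorithm can search for $f$ at a new place, which will
cost about $\log\ell$ extra queries. It can also work onwards from a
place already found. There it will advance by at most one column per
round, plus $\Oh(\ell)$ columns for each extra query.

Choose columns $0=\tau_0<\tau_1<\cdots$, ending with $N$, at spacings
between $\ell/2$ and $\ell$. Let $W=\floor{\delta\ell/2}$. The function
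$f$ interpolates linearly between the values
$f(\tau_i)=\alpha\tau_i+y_i$. The \emph{offsets} $y_i$ lie in
$\{0,\ldots,W-1\}$, and the first and last are $0$. The slope of $f$ is
at most $\sigma-\delta$ in absolute value. The adversary keeps a nonempty
set $F$ of possible assignments to the offsets that are not yet fixed,
initially all assignments. When it needs a value of $f$, it fixes the
offsets involved one by one, each to its most frequent value in $F$, and
restricts $F$ accordingly.

A column is \emph{closed} once the adversary has fixed its height or
committed to a local strategy for it, such as a ramp. Queries in closed
columns are answered accordingly. The other columns lie inside
\emph{gaps}. A gap is bounded by two fixed points, its \emph{fronts}, and
its length is the difference of their columns. Initially there is one
gap, from $(0,0)$ to $(N,m-n)$. Each front is in one of five states, and
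new fronts are in the state \emph{clean}. A gap is closed, as described
below, as soon as it is shorter than $5\ell$.

\paragraph{Remote queries.}
A query $(t,x)$ in a gap is \emph{remote} if it is more than $2\ell$
columns from both fronts. Let $\varepsilon=1/\log\ell$. If
$|f(t)-x|\leq\rho$ for at most a fraction $\varepsilon$ of $F$, the query
is \emph{evaded}. The adversary discards these assignments, keeps the
larger of the two classes $f(t)>x+\rho$ and $f(t)<x-\rho$, and answers
accordingly. Otherwise the gap is \emph{split}. The adversary fixes the
two offsets surrounding $t$ to their most frequent pair of values in $F$,
fixes a point in column $t$ within distance $1$ of $f$, and answers
according to this point. The query pays for column $t$, and the point
becomes a front of each of the two new gaps.

\paragraph{Queries at a front.}
Any other query in a gap is handed to the nearer front. We use
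coordinates in which this front is $(0,0)$ and columns are counted into
the gap. A front holds up to two \emph{pending} queries, which have been
answered but not yet assigned to a column. Consider a continuation of the
path that agrees with the pending answers. Its \emph{surplus} is the
number of pending queries that are not its corners, minus the number of
its straight columns. If the surplus is $0$, all its columns can be paid
for. If it is $1$, a query is left over.

Let $P_i$ be the path that climbs to $i+1$ and then oscillates between
$i+1$ and $i$. It has $i$ straight columns, and its corners have levels
$i$ and $i+1$. We also use the paths
\[
X=0,1,0,1,2,1,2,\ldots\qquad\mbox{and}\qquad Y=0,-1,0,-1,0,1,0,1,\ldots,
\]
which go on alternating between their last two values. The only straight
column of $X$ is $3$, and its corners are
$(1,0),(2,1),(4,1),(5,2),(6,1),(7,2),\ldots$. The only straight column of
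$Y$ is $4$, and its corners are
$(1,0),(2,-1),(3,0),(5,0),(6,1),(7,0),\ldots$.
Table~\ref{tab:states} lists the states, up to reflection of the heights,
with paths of surplus $0$ for each.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\hline
State & Pending queries & Surplus $0$ & Common corners\\
\hline
loose & none; the next step must go up & $P_0$ & \\
clean & none & $P_0,\ -P_0$ & $(t,0)$, $t\geq1$\\
$S_1$ & $(t_1,0)^+$, $t_1\geq3$ & $P_0,\ P_1$ & $(t,1)$, $t\geq2$\\
$S_2$ & $(t_1,0)^+$, $t_1\geq5$, and $(2,1)^-$ & $X,\ Y$ & $(1,0)$ and $(t,1)$, $t\geq6$\\
$S_3$ & $(t_2,1)^+$, $t_2\geq4$, and one of & $X,\ P_2$ & $(t,2)$, $t\geq5$\\
      & \quad $(t_1,0)^+$, $t_1\geq3$, or $(1,2)^-$ & & \\
\hline
\end{tabular}
\caption{The states of a front. The marks $+$ and $-$ stand for the
answers ``above'' and ``below''. In every query $(t,x)$ the sum $t+x$ is
odd.}
\label{tab:states}
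\end{table}

The \emph{reach} of a front is the largest column of a pending query, or
$0$ if there is none. Let $Z=6+\ceiling{(\mu+1)/\delta}$. A new query is
\emph{near} if its column exceeds the reach by at most $Z$. A near query
is treated by the first applicable rule below. To \emph{win} means to
commit to a continuation that leaves one query over.

\begin{enumerate}
\item A loose front follows $P_0$ up to the column of the query and
answers accordingly. The query pays for that column, and corners pay for
the earlier ones. The front moves there and is clean.

\item If the query is not a common corner of the two listed paths, the
adversary answers according to a path of which it is not a corner. With
the new query pending, this path has surplus $1$, and the front wins.

\item A clean front that receives $(t,0)$ answers ``above'' if it lies
below $f$, and ``below'' otherwise. Reflect the heights so that the
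answer is ``above''. If $t=1$, the query pays for column $1$, and the
front moves to $(1,1)$ and stays clean. Otherwise it enters $S_1$.

\item In $S_1$, a query $(t,1)$ with $t\geq4$ is answered ``above'' and
leads to $S_3$. The query $(2,1)$ is answered ``below'' if $t_1\geq5$,
and leads to $S_2$. If $t_1=3$ it is answered ``above''. The two queries
then pay for columns $1$ and $2$, and the front moves to $(2,2)$ and is
clean. Note that $(3,0)$ can no longer become a corner.

\item In $S_2$, the query $(1,0)$ is answered ``below'' and pays for
column $1$. The front moves to $(1,-1)$, from where the pending queries
read $(t_1-1,1)^+$ and $(1,2)^-$. A query $(t,1)$ with $t\geq6$ is
answered ``above''. The path then begins $0,1,0$, its corner $(1,0)$ pays
for column $1$, and the query $(2,1)$ pays for column $2$. The front
moves to $(2,0)$, from where the remaining queries read $(t-2,1)^+$ and
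$(t_1-2,0)^+$. In both cases the new state is $S_3$.

\item In $S_3$, a query $(t,2)$ with $t\geq5$ is answered ``above'', so
that three queries are pending. The adversary commits to the five paths
that have exactly one down step among their first five steps and continue
with the heights $4,3,4,\ldots$. All five agree with the three answers.
By answering according to the majority of the remaining candidates, it
forces three further queries in columns $1$ to $4$. From column $6$ on,
corners of levels $3$ and $4$ pay, and these are not pending. Six queries
are thus available for columns $1$ to $5$, and the front wins.
\end{enumerate}

After a win, the adversary follows the chosen continuation up to the
column $u$ that lies $6$ beyond the reach, the last query included. The
continuation turns in column $u$. Preserving this turn, the adversary
lays a plan along $f+e$, where $e(u)=h(u)-f(u)$ and $e$ returns to $0$ at
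rate $\delta$. The first joint after $e$ has reached $0$ is the new
position of the front. The front is now \emph{loose}: its next step is
prescribed so that the path turns there, and this corner pays for its
column.

A query $(t,x)$ that is not near always gives a win. The adversary
follows a path of surplus $0$ up to the column $u$ that lies $6$ beyond
the old reach, and continues with a plan along $f+e$ as before. This time
$e$ first moves away from $e(u)$ by $\mu+1$ at rate $\delta$, and stays
there until column $t$, before it returns to $0$. The choice of $Z$
leaves enough columns for this. For one of the two directions we have
$|f(t)+e(t)-x|>\mu$, and the adversary takes that direction. By
Lemma~\ref{lem:plan} the answer to the query is then determined, and the
query is left over.

\paragraph{Closing a gap.}
For large $\ell_0$, no query moves a front by more than $3\ell$ columns.
A gap therefore has length at least $2\ell$ when it is to be closed. Both
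fronts follow a path of surplus $0$ until $6$ columns beyond their reach.
The two resulting points are joined by Lemma~\ref{lem:plan} along $f+e$,
where $e$ is the linear function for which $f+e$ passes through both
points. At most $\mu+2$ columns remain unpaid.

\paragraph{Order within a round.}
The queries $(1,0)$ and $(3,0)$ at a clean front, and the query $(2,1)$
in state $S_1$ with $t_1=3$, are called \emph{routine}. The adversary
answers the queries of a round one at a time, and classifies the
remaining ones anew after each answer. It takes a routine query only if
no query of another kind is left, and it takes $(3,0)$ before $(1,0)$.

\begin{lemma}
\label{lem:main}
There are constants $c$ and $\ell_0$ with the following property. Let
$\ell_0\leq\ell\leq N/5$ and $\lambda=\log\ell-\log\log\ell-c$. For every
merge algorithm that uses at most $T$ rounds, with any number of
comparisons per round, there are integers $\nu,w\geq0$ with
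\begin{equation}
\label{eq:cover}
N\leq(\nu+1)(2T+6\ell)+4\ell w
\end{equation}
and an input on which the algorithm makes at least $N+w+\nu\lambda-c$
comparisons.
\end{lemma}

\begin{proof}
We first check that the adversary is well defined. A loose front is
within distance $\mu$ of $f$, and so within $\mu+2Z$ when it becomes
clean. New fronts are within distance $1$. Rules 3 and 4 take a clean
front to another clean position by one or two steps towards $f$, which
changes a distance $d$ to at most $\max(d,4)$. Hence all clean fronts are
within distance $\mu+2Z$ of $f$. A clean front receives at most four
queries before it wins or is clean again, so the reach is bounded by a
constant, and so are all functions $e$. For large $\ell_0$ the function
$e$ used in closing a gap therefore has slope at most $\delta$ in
absolute value, and Lemma~\ref{lem:plan} applies to every $f+e$. It
follows that the path, its corners, the queries within ramps, and the
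three further queries of Rule 6 lie within a constant distance of $f$.
This constant depends neither on $\ell$ nor on $\rho$, and we take it as
$\rho$.

Consequently, the answers to evaded queries remain true, and no evaded
query is used for payment. Pending queries are not passed to ramps, since
plans begin beyond the reach. The algorithm cannot stop while a gap
remains, since closing that gap would exhibit corners that were never
asked.

Let $\nu$ be the number of splits, $w$ the number of wins, and $\eta$ the
number of evaded queries. Altogether there are $2(\nu+1)$ fronts, and
$\nu+1$ gaps get closed. The number of queries is at least
\begin{equation}
\label{eq:count}
N-1-(\mu+2)(\nu+1)+w+\eta.
\end{equation}

Next we bound $\eta$ from below. Let $H$ be the number of offsets not yet
fixed, and let $\Phi=H\log W-\log|F|$. Initially $\Phi=0$, and always
$\Phi\geq0$. Fixing an offset to its most frequent value does not
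increase $\Phi$. An evaded query increases it by at most
$\log(2/(1-\varepsilon))\leq1+2\varepsilon$. Values of $f$ are needed
only in columns that are closed or being closed, so the two offsets
surrounding a remote query $(t,x)$ are not yet fixed. One of them has
weight at least $1/2$ in $f(t)$. Thus at most $(4\rho+1)W$ pairs of
values give $|f(t)-x|\leq\rho$. In a split, the most frequent pair
therefore occurs in at least a fraction $\varepsilon/((4\rho+1)W)$ of
$F$. As $H$ drops by $2$, the split decreases $\Phi$ by at least
$\log(\varepsilon W/(4\rho+1))$. Hence
\[
(1+2\varepsilon)\eta\geq\nu\log\frac{\varepsilon W}{4\rho+1},
\]
and $\eta\geq\nu(\log\ell-\log\log\ell-\Oh(1))$. With~(\ref{eq:count})
this gives the claimed number of comparisons.

For~(\ref{eq:cover}) we claim that a front answers at most one routine
query per round. When it answers one, all unanswered queries of the round
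are routine. Those of other fronts are within three columns of those
fronts. They will not be handed to this one, because gaps shorter than
$5\ell$ are closed. The front itself can have two routine queries only if
they are $(3,0)$ and $(1,0)$, and once $(3,0)$ is answered, $(1,0)$ is no
longer routine. This proves the claim.

Rule 3 moves a front one column for one routine query, and Rule 4 moves
it two columns for two. These rules thus move each front by at most $T$
columns in total. A win moves a front by at most $3\ell$. Rule 1 moves it
by at most $Z$, at most once after each win. Rule 5 moves it by at most
$2$, at most once before each win and once before its gap is closed. The
total length of the gaps goes from $N$ to $0$. It is unchanged by a
split, and drops by less than $5\ell$ when a gap is closed. Therefore
\[
N\leq2(\nu+1)(T+2)+(3\ell+Z+2)w+5\ell(\nu+1),
\]
which implies~(\ref{eq:cover}).
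\end{proof}

When $p$ is close to $N$, the cost of getting started dominates. The
following version of the argument in~\cite{BH} shows that the first
rounds can be made useless while almost all of the work remains. Here and
later, $g_0(t)$ is the integer in $(\alpha t-1,\alpha t+1]$ with the
parity of $t$. These heights form a path from $(0,0)$ to $(N,m-n)$.

\begin{lemma}
\label{lem:loglog}
For $p\leq N$ we have
$T_p(m,n)\geq K+\frac12\log\log N-\frac12\log\log(16K)-\Oh(1)$.
\end{lemma}

\begin{proof}
The adversary maintains \emph{blocks} of equal length, outside of which
the path is fixed. The two ends of a block lie on $g_0+d$ for some even
$d$, and every path between them agrees with all answers so far.

Suppose that the blocks have length $s^4$ with $s\geq16$, and that a
round of queries arrives. Cut each block into $s^3$ parts of length $s$,
and set aside $3s^2$ parts at either end. For $0\leq i<s^2$, consider
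raising the ends of the other parts to $g_0+d+2si$. The columns set aside
suffice to climb and to descend, since $2s^3+3s^3/5+2\leq3s^3$. A query
\emph{hits} a raised part if it compares two of its elements. Its column
is then strictly inside the part, and its level differs from the height
of the left end by less than $s$. So a query hits at most one part, for
at most one $i$. Choose $i$ with at most $p/s^2$ hits. The raised parts
that are not hit become the new blocks. The rest of the path is fixed,
and this determines all answers. The total length of the blocks drops by
at most $6N/s+p/s\leq7N/s$.

Let $s_0$ be the largest number of the form $2^{4^a}$ that is at most
$\sqrt N$, and let $s_{i+1}=s_i^{1/4}$. If $s_0<16K$, the claim follows
from $T_p\geq(N-1)/p$. Otherwise start with $\floor{N/s_0}$ blocks of
length $s_0$ on $g_0$, and play $r$ rounds, where $r$ is maximal with
$s_r\geq16K$. Then
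$r\geq\frac12\log\log N-\frac12\log\log(16K)-\Oh(1)$. The length not
covered by blocks is at most $14N/s_r<p\leq N$, so the algorithm has not
finished. There are at most $N/s_r\leq p$ blocks. By
Lemma~\ref{lem:plan} they require $N-\Oh(p)$ further queries, which take
$K-\Oh(1)$ further rounds.
\end{proof}

\section{Parallel merging}

To match Lemma~\ref{lem:main}, an algorithm must make few cuts, keep each
search short, and leave no processing element idle during the searches.
Short searches are obtained by sampling. We use the known fact that two
ordered sequences with $S$ elements in total can be merged with $\Oh(S)$
comparisons in $\Oh(\log\log S)$ rounds~\cite{JaJa,Kruskal}. If
$S=\Oh(p)$, this takes $\Oh(\log\log N)$ rounds on $p$ processing
elements.

\begin{lemma}
\label{lem:sample}
Once the samples $A[s-1],A[2s-1],\ldots$ and $B[s-1],B[2s-1],\ldots$ have
been merged, the co-ranks of any rank can be found with
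$\ceiling{\log 2s}$ comparisons.
\end{lemma}

\begin{proof}
Let $t$ have co-ranks $j$ and $k$. The first $t$ output elements contain
a prefix of the merged samples. Its length $\floor{j/s}+\floor{k/s}$ is
$\floor{t/s}$ or $\floor{t/s}-1$. So $\floor{j/s}$ is one of two known
consecutive values, and a binary search in column $t$ finds $j$ among at
most $2s$ candidates.
\end{proof}

Algorithm~\ref{alg:merge} makes $q=\ceiling{p/2}-1$ long searches. While
they run, the other processing elements merge a short prefix of the
output, which is cheap to partition. A block with known co-ranks is
merged from either end at one comparison per output element. If all
comparisons rank an element of $A$ before an equal element of $B$, the
merge is stable.

\begin{algorithm}
\caption{Merging with $p$ processing elements, for $K=N/p\geq4$.}
\label{alg:merge}
\begin{algorithmic}[1]
\STATE $q\gets\ceiling{p/2}-1$, \quad $b\gets\ceiling{\log(2\ceiling{K})}$,
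\quad $i_0\gets(p-q)b$, \quad $U\gets\ceiling{(N-i_0)/p}$
\STATE $i_r\gets\min(i_0+2rU,N)$ for $1\leq r\leq q+1$
\STATE Merge the samples of $A$ and $B$ with spacing $\ceiling{K}$.
\STATE Co-rank $b,2b,\ldots,i_0$ by applying Lemma~\ref{lem:sample} with
$s=b$ to the arrays truncated after $i_0$ elements.
\STATE In $b$ rounds, $q$ processing elements co-rank $i_1,\ldots,i_q$,
while each of the others produces $b$ of the first $i_0$ output elements.
\STATE In $U$ rounds, for $0\leq r\leq q$, processing element $2r$
produces up to $U$ elements of the output block $[i_r,i_{r+1})$ forwards,
and processing element $2r+1$ produces the rest, if any, backwards.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:time}
Let $m\leq n\leq3m/2$, $N=m+n$, $1\leq p\leq N$ and $K=N/p$. As
$N\to\infty$, uniformly in $p$,
\[
T_p(m,n)=K+\frac{\ceiling{p/2}-1}{p}\log K\pm\Oh(\log\log N).
\]
Moreover, $T_p(m,n)=\ceiling{(N-1)/p}$ for $p\leq2$, and
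$T_p(m,n)=K+\Theta(\log K+\log\log N)$ for $p\geq3$.
\end{proposition}

\begin{proof}
If $K<4$, the arrays can be merged directly in $\Oh(\log\log N)$ rounds.
Otherwise we use Algorithm~\ref{alg:merge}. Here $b\leq K$, so
$i_0\leq N$. If $p$ is odd, the last block has at most $pU-2qU=U$
elements and needs only one processing element. Lines 3 and 4 merge at
most $p$ and $2p$ samples, and take
$\Oh(\log\log N+\log b)=\Oh(\log\log N)$ rounds. Lines 5 and 6 take
$b+U\leq K+qb/p+1$ rounds. This proves the upper bounds.

For the lower bound we show that $T=T_p(m,n)$ satisfies
\begin{equation}
\label{eq:lower}
T\geq K+\frac qp\log K-\Oh(\log\log(16K)).
\end{equation}
For bounded $K$ this follows from $pT\geq N-1$. So let $K$ be large, and
assume $T\leq K+\log K$, as there is otherwise nothing to prove. Apply
Lemma~\ref{lem:main} with $\ell=\floor{K/(4\log K)}$. Then
$\log K\leq\ell$, $0\leq\lambda\leq\log K$ and
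$\lambda=\log K-\Oh(\log\log K)$. If $\nu\geq q$, then
$w+\nu\lambda\geq q\lambda$. If $\nu<q$, then $p\geq2q+1$ gives
$p-2(\nu+1)\geq q-\nu$, and by~(\ref{eq:cover})
\[
4\ell w\geq pK-(\nu+1)(2K+8\ell)\geq(q-\nu)K-4\ell p.
\]
Thus $w\geq(q-\nu)\lambda-p$. In both cases $pT\geq N+q\lambda-p-c$,
which is~(\ref{eq:lower}).

For $p\geq3$ we have $q/p\geq1/4$. The average of~(\ref{eq:lower}) and
the bound of Lemma~\ref{lem:loglog} gives
\[
T-K\geq\tfrac18\log K+\tfrac14\log\log N-\Oh(\log\log(16K))
=\Omega(\log K+\log\log N).
\]
For $p\leq2$, merging from one or both ends produces $N-1$ output
elements, and thereby the remaining one, in $\ceiling{(N-1)/p}$ rounds.
This is optimal by the sequential bound.
\end{proof}

Algorithm~\ref{alg:merge} shares the results of its searches. We call an
algorithm \emph{synchronization-free} if each processing element chooses
its comparisons from the outcomes of its own earlier comparisons only. We
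place no restriction on how the output is divided, and require only that
all outcomes together determine the merge.

\begin{proposition}
\label{prop:free}
Let $m\leq n\leq3m/2$ and $p\leq N$. In every deterministic
synchronization-free merge algorithm, some processing element makes at
least $K+\log p-\Oh(1)$ comparisons on some input. For $p\geq3$, the
optimal worst-case number of comparisons per processing element of such
algorithms is $K+\Theta(\log N)$.
\end{proposition}

\begin{proof}
For bounded $p$ the first claim follows from the sequential bound, so let
$p$ be large. Put $D=\ceiling{p/20}$ and $r=\floor{\log(D/(4\mu+4))}$.
Each processing element follows its own binary decision tree. Over all
inputs, fewer than $p2^r$ different queries can therefore occur in the
first $r$ rounds. A query is within distance $\mu$ of the line
$\alpha t+d$ for at most $\mu+1$ even values of $d$. Hence for some
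$d\in\{0,2,\ldots,2D-2\}$, at most $(\mu+1)p2^r/D\leq p/4$ of these
queries are within distance $\mu$ of the line.

The adversary fixes a path that reaches $g_0+d$ in column $3D$ and leaves
it in column $N-3D$. This is possible since $3D/5+1+d\leq3D$. It joins
the two points along the line by Lemma~\ref{lem:plan}, and so forces
$N-6D-\mu-1$ different queries within distance $\mu$ of the line. At
least $N-0.55p-\Oh(1)>0$ of them are asked after round $r$. The algorithm
thus takes at least $r+K-\Oh(1)$ rounds, which is the first claim.

For $p\geq3$, Proposition~\ref{prop:time} also gives an excess of
$\Omega(\log K)$, and $\log p+\log K=\log N$. The upper bound is the
algorithm of Siebert and Tr\"aff~\cite{ST}.
\end{proof}

Lemma~\ref{lem:main} does not limit the number of comparisons in a round.
The overhead is therefore extra work, and is not an effect of idle time
or poor load balance. The next proposition gives its amount.

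\begin{proposition}
\label{prop:work}
Let $m\leq n\leq3m/2$, and let $T=o(N)$ with $T/\log\log N\to\infty$.
Among deterministic algorithms that merge in at most $T$ rounds, with any
number of processing elements, the optimal worst-case number of
comparisons is
\[
N+(1+o(1))\frac{N}{2T}\log T.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:main} with $\ell=\floor{T/(2\log T)}$. Then
$\lambda=(1-o(1))\log T$ and $4\ell\lambda\leq2T$, so
by~(\ref{eq:cover})
\[
w+\nu\lambda\geq\lambda\left(\nu+\frac{4\ell w}{2T+6\ell}\right)
\geq\lambda\left(\frac{N}{2T+6\ell}-1\right)
=(1-o(1))\frac{N}{2T}\log T.
\]
Conversely, merge the samples with spacing $T$, using $\Oh(N/T)$
comparisons. Co-rank all multiples of $2U$ simultaneously by
Lemma~\ref{lem:sample}, and merge each block from both ends in $U$
rounds. We can take $U=T-\Oh(\log T+\log\log N)=(1-o(1))T$. The total is
at most $N+\frac{N}{2U}\ceiling{\log2T}+\Oh(N/T)$ comparisons.
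\end{proof}

The main adversary uses the size ratio only through the slope of the
ramps, so steeper ramps would widen its range. For much larger ratios the
usual merge is no longer optimal, and the exact sequential cost is in
general unknown. The ramps also adapt to the queries of the algorithm,
so our lower bounds do not cover the expected cost of randomized
algorithms. Whether randomization can reduce the logarithmic term remains
open.

\begin{thebibliography}{99}

\bibitem{AS}
S.~G. Akl and N.~Santoro.
Optimal parallel merging and sorting without memory conflicts.
\emph{IEEE Transactions on Computers}, C-36(11):1367--1369, 1987.

\bibitem{BH}
A.~Borodin and J.~E. Hopcroft.
Routing, merging, and sorting on parallel models of computation.
\emph{Journal of Computer and System Sciences}, 30:130--145, 1985.

\bibitem{Gavril}
F.~Gavril.
Merging with parallel processors.
\emph{Communications of the ACM}, 18(10):588--591, 1975.

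\bibitem{HH}
R.~H\"aggkvist and P.~Hell.
Sorting and merging in rounds.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 3(4):465--473, 1982.

\bibitem{JaJa}
J.~J\'aJ\'a.
\emph{An Introduction to Parallel Algorithms}.
Addison-Wesley, 1992.

\bibitem{Knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming, Volume 3: Sorting and Searching}.
Addison-Wesley, 1973.

\bibitem{Kruskal}
C.~P. Kruskal.
Searching, merging, and sorting in parallel computation.
\emph{IEEE Transactions on Computers}, C-32(10):942--946, 1983.

\bibitem{LSZ}
Q.~Li, X.~Sun, and J.~Zhang.
On the optimality of tape merge of two lists with similar size.
arXiv:1610.03266, 2016.

\bibitem{MergePath}
S.~Odeh, O.~Green, Z.~Mwassi, O.~Shmueli, and Y.~Birk.
Merge Path -- parallel merging made simple.
In \emph{IPDPS Workshops}, 2012.

\bibitem{ST}
C.~Siebert and J.~L. Tr\"aff.
Perfectly load-balanced, optimal, stable, parallel merge.
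arXiv:1303.4312, 2013.

\bibitem{SY}
P.~K. Stockmeyer and F.~F. Yao.
On the optimality of linear merge.
\emph{SIAM Journal on Computing}, 9(1):85--90, 1980.

\bibitem{Valiant}
L.~G. Valiant.
Parallelism in comparison problems.
\emph{SIAM Journal on Computing}, 4(3):348--355, 1975.

\end{thebibliography}

\end{document}
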